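# Lipschitz Counterexamples Without Closed Orbits to a Region-Dependent Bendixson Criterion in Dimension Three and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the small gain condition holds only for small and for large signals, a compact region of the state space is left undecided. Stein Shiromoto, Andrieu and Prieur proved that a planar interconnection is globally asymptotically stable if neither its vector field nor its divergence vanishes there. It is shown here that this criterion remains true for locally Lipschitz planar systems whose divergence has one sign and is bounded away from zero in that region. In the same class it fails in every higher dimension, even if closed orbits are excluded by hypothesis. Counterexamples exist for both signs of the divergence, and for every pair of gains whose composition exceeds the identity somewhere. They are smooth in dimension at least four. In dimension three they are Lipschitz, and they rest on a strictly volume-contracting version of Schweitzer's aperiodic plug. Whether the three-dimensional examples can be made $\mathcal C^1$ is left open.

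## 1 Introduction

The nonlinear small gain theorem [6, 7] gives global stability of a loop of two input-to-state stable (ISS) systems when the composed gain lies below the identity at every level.

The work [14] treats loops for which this inequality is known only near zero and near infinity. What remains to be examined is a compact region $\mathbf R$ between a local and a non-local estimate. A density in the sense of [1, 11] on $\mathbf R$ gives almost global stability. In the plane, global stability holds as soon as the vector field and its divergence have no zero in $\mathbf R$. The first result was extended to systems with inputs in [4].

The higher-dimensional Bendixson criteria of [2, 10, 13] rely on contraction of areas, or on the dimension bounds that it implies. A sign of the divergence does not exclude closed orbits in dimension three, so the planar result cannot extend word for word. One may still hope that closed orbits are the only thing it misses.

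This is a dissipative form of Seifert's problem. Plugs that trap solutions without creating equilibria or closed orbits were built by Wilson [15] in dimension at least four. In dimension three they were built by Schweitzer [12], Harrison [5] and K. Kuperberg [9]. Volume-preserving plugs were obtained by G. Kuperberg [8] in class $\mathcal C^1$, and recently in class $\mathcal C^\infty$ in [16]. These plugs have matched ends, which rules out a divergence of strict sign for every density (Section 4.2). To the author's knowledge, no aperiodic three-dimensional plug with a divergence of strict sign was known, even among Lipschitz fields.

Such a plug is constructed here, in the Lipschitz class. It yields a Lipschitz system on $\mathbb R^3$ with the following properties:

- its divergence is at most $-1$ almost everywhere;
- its solutions are bounded, and it has no closed orbit;
- its only equilibrium is locally exponentially stable;
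- a set of initial conditions of positive volume is not attracted by that equilibrium.

The Denjoy flow [3] and its insertion along a punctured torus are taken from [12]. The use of two halves with opposite drifts comes from [15]. The new ingredient is a change of coordinates that narrows the holes of the Denjoy set while solutions leave it. This change is not bi-Lipschitz, but it keeps the vector field Lipschitz, and it lets both halves contract volume.

Section 2 formulates the problem and Section 3 states the results. Section 4 contains the smooth examples and the obstruction for matched ends. The proofs are in Section 5, and Section 6 concludes.

**Notation.** The Euclidean norm is $|\cdot|$, and $e_d$ is the last basis vector of $\mathbb R^d$. The fractional part is $\{\cdot\}$, and $D^+$ is the upper Dini derivative along solutions. The divergence of a Lipschitz field is understood almost everywhere (a.e.). Positive constants $c,C$ may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. An equilibrium is not counted as a closed orbit.

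## 2 Background and problem statement

**System under consideration.** Let $n,m\ge1$ and $d=n+m$. Consider
$$\dot x=f(x,z),\qquad \dot z=g(x,z),\qquad y=(x,z)\in\mathbb R^n\times\mathbb R^m,\tag{1}$$
written $\dot y=h(y)$, with $h$ locally Lipschitz. The subsystems have gains $\gamma,\delta\in\mathcal K_\infty$ if
$$V(x)\ge\gamma(W(z))\Rightarrow D^+V\le-\lambda_x(x),\qquad W(z)\ge\delta(V(x))\Rightarrow D^+W\le-\lambda_z(z).\tag{2}$$
Here $V,W$ are locally Lipschitz, and $V,W,\lambda_x,\lambda_z$ are continuous, positive definite and proper.

Suppose that $\gamma\circ\delta(s)<s$ for all small and all large $s>0$. In [14], two max-type Lyapunov functions then give compact sublevel sets $\mathbf B_\ell$ and $\mathbf B_g$. The first is attracted by the origin, and the second attracts every solution. Let $\mathbf R=\operatorname{cl}(\mathbf B_g\setminus\mathbf B_\ell)$. For $h\in\mathcal C^1$, the two main theorems of [14] are as follows.

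- If $\operatorname{div}(\rho h)>0$ on $\mathbf R$ for a positive $\mathcal C^1$ function $\rho$, the origin is *almost globally asymptotically stable*: it is stable and attracts almost every point.
- If $d=2$, and $h\ne0$ and $\operatorname{div}h\neq0$ on $\mathbf R$, the origin is globally asymptotically stable.

**Problem statement.** Does the second theorem hold for $d\geq3$ if one also knows that $\mathbf R$ contains no closed orbit? Does it help if $\gamma\circ\delta$ exceeds the identity only slightly, and only on a short interval?

## 3 Assumptions and main results

The first assumption records what the two small gain conditions provide.

**Assumption 3.1.** The origin is asymptotically stable, and all solutions are bounded for $t\ge0$. There are compact positively invariant sets $\mathbf B_\ell\subset\mathbf B_g$ such that $\mathbf B_\ell$ is a connected neighborhood of the origin contained in its basin, and every compact invariant set lies in the interior of $\mathbf B_g$.

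**Assumption 3.2.** The field $h$ has no zero in $\mathbf R=\operatorname{cl}(\mathbf B_g\setminus\mathbf B_\ell)$. For some $c>0$, either $\operatorname{div}h\le-c$ a.e. on $\mathbf R$, or $\operatorname{div}h\ge c$ a.e. on $\mathbf R$.

Neither theorem of [14] depends on continuity of the derivative of $h$.

**Proposition 3.3.** *Let $h$ be locally Lipschitz and satisfy Assumption 3.1.*

1. *If $\operatorname{div}(\rho h)\ge c>0$ a.e. on $\mathbf R$, with $\rho$ positive and Lipschitz near $\mathbf R$, the origin is almost globally asymptotically stable.*
2. *If $d=2$ and Assumption 3.2 holds, the origin is globally asymptotically stable.*

The counterexamples are built from the following object.

**Definition 3.4.** A *contracting plug* is a nowhere vanishing Lipschitz field $X$ on $\mathbb R^d$, equal to $e_d$ outside a compact set, with a compact invariant set $\mathbf K$ such that:

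- (P1) every solution bounded for $t\ge0$ converges to $\mathbf K$;
- (P2) these solutions fill a set of positive measure;
- (P3) $\operatorname{div}X\le-c<0$ a.e. near $\mathbf K$.

It is *aperiodic* if it has no closed orbit.

**Theorem 3.5.** *There is a Lipschitz aperiodic contracting plug on $\mathbb R^3$.*

**Theorem 3.6.** *Let $d=n+m\ge3$. Let $\gamma,\delta\in\mathcal K_\infty$ satisfy $\gamma\circ\delta(s_0)>s_0$ for some $s_0>0$, and let $\mathbf Q\subset\mathbb R^d\setminus\{0\}$ be compact. There are fields $h_-$ and $h_+$, globally Lipschitz, and of class $\mathcal C^\infty$ if $d\ge4$, such that:*

1. *both satisfy (2) on all of $\mathbb R^d$, with $V=|x|$, $W=|z|$ and the gains $\gamma,\delta$;*
2. *outside a compact subset of $\mathbb R^d\setminus\{0\}$, both have the form $-\lambda(y)y$ with $\inf\lambda>0$;*
3. *neither has a closed orbit or a nonzero equilibrium;*
4. *$\operatorname{div}h_-\le-1$ a.e. on $\mathbb R^d$, and the solutions of $h_-$ that do not tend to the origin fill a set of positive measure;*
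5. *$\operatorname{div}h_+\ge1$ a.e. on $\mathbf Q$, and some solution of $h_+$ does not tend to the origin.*

The set $\mathbf Q$ may be the region $\mathbf R$ of [14]. The overshoot of $\gamma\circ\delta$ may be arbitrarily small and arbitrarily localized. Item 5 shows that, in these regularity classes, the word "almost" cannot be removed from the density theorem, even when $\rho\equiv1$ and $\mathbf R$ contains no equilibrium and no closed orbit.

By item 2, a small and a large ball satisfy Assumption 3.1. Proposition 3.3 and Theorem 3.6 therefore give the exact range of the criterion in the Lipschitz class.

**Corollary 3.7.** *Among locally Lipschitz systems (1), Assumptions 3.1 and 3.2 together with the absence of closed orbits imply global asymptotic stability if and only if $d=2$. For $d\ge3$ they do not imply almost global asymptotic stability. For $d\ge4$ they do not imply it even among $\mathcal C^\infty$ systems.*

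## 4 Illustration

The following observation is used whenever a field is moved by a smooth change of coordinates. If two volume forms satisfy $\mathrm{vol}_1=J\,\mathrm{vol}_2$ with $J>0$, then
$$\operatorname{div}_2(JX)=J\operatorname{div}_1X.\tag{3}$$
A sign of the divergence near $\mathbf K$ is thus restored by a smooth positive factor, equal to $1$ away from $\mathbf K$. Such a factor does not change the orbits.

### 4.1 Smooth plugs

Let $d\ge4$ and let $\alpha$ be irrational. Embed $(\mathbb R/\mathbb Z)^2\times\{w\in\mathbb R^{d-3}:|w|\le1\}$ in $\mathbb R^{d-1}$, with angles $\vartheta$. Let $\zeta$ be the last coordinate of $\mathbb R^d$. Choose a smooth function $\beta(w,\zeta)\in[0,1]$, compactly supported in $\{|w|<1,|\zeta|<1\}$ and equal to $1$ near $(0,0)$. Consider the Wilson-type field
$$\dot\vartheta=\beta\,(1,\alpha),\qquad\dot w=-\beta w,\qquad\dot\zeta=1-\beta+\beta\zeta^2,$$
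extended by $e_d$. It has no zero.

Since $\dot\zeta\ge0$, the limit set of a bounded solution is a compact invariant subset of $\{\beta=1,\zeta=0\}$. It therefore lies in the torus $\mathbf K=\{w=0,\zeta=0\}$, which carries no closed orbit. Near $\mathbf K$ the divergence is $-(d-3)+2\zeta<0$, and all nearby points with $\zeta<0$ converge to $\mathbf K$. After applying (3), this is a smooth aperiodic contracting plug.

For $d=3$, the same formulas with one angle and a scalar $w$ give a smooth contracting plug with exactly one closed orbit. The proof in Section 5.5 then gives $\mathcal C^\infty$ examples on $\mathbb R^3$ with all the properties of Theorem 3.6, except that they have one closed orbit.

### 4.2 Why matched ends must be given up

Let $X$ be a $\mathcal C^1$ field, equal to $e_d$ outside a compact subset of the interior of a box. Suppose that some solution entering at the bottom is trapped. Suppose also that the ends are *matched*: every solution that crosses the box exits directly above its entry point.

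The flow from entry to exit then has Jacobian determinant $1$. Liouville's formula gives, for every positive $\rho\in\mathcal C^1$,
$$\int_{\rm entry}^{\rm exit}\frac{\operatorname{div}(\rho X)}{\rho}\,dt=\log\frac{\rho({\rm exit})}{\rho({\rm entry})}.$$
The right side is bounded. The crossing times are unbounded, since otherwise the crossing points would form a nonempty, open and closed proper subset of the bottom. Hence $\operatorname{div}(\rho X)$ cannot have a strict sign on the closed box.

The plug of Theorem 3.5 has ends that match only approximately.

## 5 Proofs

### 5.1 Proof of Proposition 3.3

Liouville's formula for the volume of a transported set holds for Lipschitz fields.

*First item.* The set $\mathbf Z$ of points whose forward orbit stays in $\mathbf R$ is compact and positively invariant. If it had positive measure, the integral of $\rho$ over its forward images would increase strictly, which is impossible. Every solution that does not tend to the origin enters $\mathbf Z$. Such solutions fill a countable union of locally Lipschitz images of a null set.

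*Second item.* If a solution does not tend to the origin, its limit set lies in $\mathbf R$. The Poincaré–Bendixson theorem gives a closed orbit, which is disjoint from $\mathbf B_\ell$. The closed disc $\mathbf D$ that it bounds is invariant, so it lies in the interior of $\mathbf B_g$. This disc contains an equilibrium, which must be the origin. Since $\mathbf B_\ell$ is connected, it lies in the interior of $\mathbf D$.

Thus $\mathbf D\setminus\mathbf B_\ell$ is negatively invariant and $\mathbf B_g\setminus\mathbf D$ is positively invariant. Both are subsets of $\mathbf R$ of finite positive area. The first excludes $\operatorname{div}h\le-c$, and the second excludes $\operatorname{div}h\ge c$. ∎

### 5.2 Coordinates on the Denjoy torus

Fix an irrational $\alpha$. For $(s,\xi)\in\mathbb R^2$, put
$$\varphi=\frac1{\cosh s\,\cosh\xi},\qquad p_0=\frac{\varphi}{\pi\sum_{j\in\mathbb Z}1/\cosh(s+j)},\qquad w(s)=\int_{\mathbb R}p_0(s,\xi)\,d\xi .$$
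Then $\sum_jw(s+j)=1$.

In the torus $(\mathbb R/\mathbb Z)^2$ with coordinates $(\tau,a)$, replace each point $(s,\alpha s)$, $s\in\mathbb R$, by an interval $\xi\in[-\infty,\infty]$ oriented like $a$. Call the resulting set $\mathbf T$. The points $(s,\xi)$ with $\xi$ finite form a strip $\mathbf G$. Let $\Lambda=\mathbf T\setminus\mathbf G$, and put $\varphi=0$ on $\Lambda$.

A set $\{\tau=\text{const}\}$ is called a *circle*. It meets $\mathbf G$ in the *holes* $\{s\}\times\mathbb R$, whose indices satisfy $s\equiv\tau\pmod1$. For a function $F$ of bounded variation on a circle, $dF$ is its Stieltjes measure.

The linear flow in the direction $(1,\alpha)$ lifts to $\mathbf T$, acting on the inserted intervals by $(s,\xi)\mapsto(s+t,\xi)$. It preserves the order on circles and has no closed orbit. Let $D$ be the derivative along it.

Define
$$\theta_0=a+\sum_{s'\equiv\tau}w(s')\{\alpha s'-a\}+\int_{-\infty}^{\xi}p_0(s,\xi')\,d\xi' \pmod 1,$$
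where the last term is present only at inserted points.

The function $a\mapsto a+\{\alpha s'-a\}$ is a left-continuous step function with unit jumps at $\alpha s'+\mathbb Z$. Hence, on each circle, $d\theta_0=p_0\,d\xi$ on the holes, and $d\theta_0$ has no mass on $\Lambda$. The fractional parts are constant along orbits, so $D\theta_0$ and $D^2\theta_0$ are bounded. The bijection $(\tau,\theta_0)$ gives $\mathbf T$ the topology of a torus, in which $\mathbf G$ is open. The measure $da$ is carried by $\Lambda$ and is invariant under the flow.

**Definition 5.1.** Let $k\ge1$. A *coordinate of order $k$* is a map $\theta:\mathbf T\to\mathbb R/\mathbb Z$ that is an increasing homeomorphism on each circle and has the following properties:

- $D\theta$ and $D^2\theta$ are bounded;
- $d\theta$ has no mass on $\Lambda$;
- $d\theta=p\,d\xi$ on the holes, with $p\asymp\varphi^k$ and $|Dp|+|D^2p|\le Cp$.

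Thus $\theta_0$ has order $1$.

**Claim 5.2.** *Let $\Theta:\mathbf T\times[-2,2]\to\mathbb R/\mathbb Z$ be an increasing homeomorphism on each circle at each height $\zeta$. Suppose that $\Theta$ and a real function $F$ are uniformly Lipschitz along the orbits of $D$ and along the $\zeta$-lines, and that $|dF|\le C\,d\Theta$ on each circle. Then $(\tau,\Theta,\zeta)$ is a homeomorphism onto $(\mathbb R/\mathbb Z)^2\times[-2,2]$, and $F$ is Lipschitz in these coordinates.*

*Proof.* Given two points, move the first along $D$ and along $\zeta$ onto the circle of the second. This changes $\theta_0$, $\Theta$ and $F$ by at most $C(|\Delta\tau|+|\Delta\zeta|)$. Continuity on that circle shows that $\Theta$ is continuous, so the bijection $(\tau,\Theta,\zeta)$ is a homeomorphism. The bound on $dF$ gives the Lipschitz estimate. ∎

### 5.3 One half of the plug

Let $P$ be the convolution of $\max\{|u|,6-u/2\}$ with an even mollifier supported in $[-1,1]$. Then
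$$P\ge\max\{4,|u|\},\qquad|P'|\le1,\qquad P(u)=|u|\ \ (|u|\ge13),\qquad P'(u)\le-\tfrac12\ \ (u\le2).$$
Let $b$ be smooth and nonincreasing, with $b(u)=1$ for $u\le1$ and $b(u)=u^{-2}$ for $u\ge2$. Considering $u\le2$ and $u\ge2$ separately gives
$$P'+Pb'/b\le-\tfrac12.\tag{4}$$

Let $\chi:\mathbf T\to[0,1]$ be smooth on $\mathbf G$, equal to $1$ outside a compact subset of $\mathbf G$, and zero on an open neighborhood $\mathbf U$ of $(s,\xi)=(0,0)$. Let $\chi_0(\zeta)\in[0,1]$ be smooth, equal to $1$ for $|\zeta|\le1$ and to $0$ for $|\zeta|\ge3/2$. Put $\beta=\chi\chi_0$.

Given $k$, let $r=\varphi^k$. On $\mathbf T\times[-2,2]$, consider
$$\dot q=\varepsilon\beta D,\qquad\dot\zeta=v:=\begin{cases}rP(\zeta/r),&q\in\mathbf G,\\|\zeta|,&q\in\Lambda.\end{cases}\tag{5}$$
The first equation means that $q$ moves along its $D$-orbit with speed $\varepsilon\beta$. Note that $v\asymp|\zeta|+r$, so $v$ vanishes exactly on $\Lambda\times\{0\}$.

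**Proposition 5.3.** *Let $\theta$ be a coordinate of order $k$, let $\nu>0$, and let $\iota\in\{0,1\}$, with $\theta=\theta_0$ if $\iota=1$. There is a map $\Theta$ as in Claim 5.2 such that, for all sufficiently small $|\varepsilon|>0$, system (5) is a Lipschitz field $X$ in the coordinates $(\tau,\Theta,\zeta)$. Moreover:*

1. *$\operatorname{div}X\le-1/4$ a.e. near $\Lambda\times\{0\}$;*
2. *$|\Theta-\theta|\le\nu$ everywhere, $\Theta=\theta$ on $\mathbf U\times[-2,2]$, and $\partial_\zeta\Theta=0$ for $|\zeta|\ge1$;*
3. *$\Theta(\cdot,2)$ is a coordinate of order $3k$;*
4. *if $\iota=0$, then $\Theta=\theta$ for $\zeta\le0$; if $\iota=1$, then $\Lambda\times[-2,0)$ has positive volume.*

*Proof.* The first part is a geometric estimate, and the second constructs $\Theta$. The third proves the Lipschitz property, and the fourth computes the divergence. The parameters are chosen in the order $\eta,\sigma_0,\varepsilon$. Constants may depend on $\theta$.

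**First part.** Let $\eta>0$. Choose $L=L(\eta)$ and a smooth nondecreasing function $\Sigma$, equal to $0$ on $(-\infty,-L]$ and to $1$ on $[L,\infty)$, with
$$(1+|\omega|)\Sigma'(\omega)+(1+|\omega|)^2|\Sigma''(\omega)|\le\eta.\tag{6}$$
A fixed smooth step composed with a small multiple of $\operatorname{arsinh}\omega$ has this property.

For $\sigma>0$, put $b_\sigma=b(\sigma/r)$ on $\mathbf G$. Lift each circle to a line, and define the signed length
$$\Delta(q',q)=\int_{q'}^qb_\sigma\,d\theta.$$
There are $\sigma_0=\sigma_0(\eta)>0$ and a constant $C$ *independent of $\eta$* such that, for $\sigma\le\sigma_0$ and every arc $J$,
$$\int_Jb_\sigma\,d\theta\le2L\sigma\quad\Longrightarrow\quad\int_{J\cap\{r<\sigma\}}d\theta\le C\sigma.\tag{7}$$

To see this, note that the hole of index $s$ has length $\asymp e^{-k|s|}$. Its part where $r<\sigma$ has length at most $C\sigma$, because $p\asymp r$ decays exponentially in $|\xi|$. On the rest of the hole, $b_\sigma=1$. A hole contained in $J$ therefore satisfies $e^{-k|s|}\le C_\eta\sigma$.

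The angles $\alpha s$ with $s\equiv\tau$ and $|s|\le S$ become dense as $S\to\infty$, uniformly in $\tau$. Hence the $a$-length of $J$ tends to zero with $\sigma$, uniformly in $J$. For small $\sigma_0$, the arc is shorter than one turn. Since $\alpha$ is irrational, the indices of distinct holes in $J$ then differ by more than any prescribed number.

The indices with $\sigma<e^{-k|s|}\le C_\eta\sigma$ lie in two intervals whose lengths are bounded in terms of $\eta$. So $J$ contains at most two such holes. At most two other holes meet $J$ without being contained in it. Each of these four contributes at most $C\sigma$ to the last integral in (7). The holes with $e^{-k|s|}\le\sigma$ have total length at most $C\sigma$. This proves (7).

Next, $|\partial_\xi r|\le Cp$ gives $|d\max\{r,\sigma\}|\le Cb_\sigma\,d\theta$. Consequently,
$$r(q')<\sigma\quad\Longrightarrow\quad\sigma+r(q)\le C\big(\sigma+|\Delta(q',q)|\big).\tag{8}$$

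**Second part.** For $0<\sigma\le\sigma_0$, put $\omega=\Delta(q',q)/\sigma$ and
$$F(q,\sigma)=\int\big(1-b_\sigma(q')\big)\big[\Sigma(\omega)-\mathbf 1_{q'<q}\big]\,d\theta(q'),$$
$$\kappa(q,\sigma)=\frac1\sigma\int\big(1-b_\sigma(q')\big)\Sigma'(\omega)\,d\theta(q')\ \ge0.$$
The integrals run over the lifted circle of $q$. Both functions are periodic in $q$, and differentiation along the circle gives
$$d(\theta+F)=b_\sigma(1+\kappa)\,d\theta.\tag{9}$$
The factor $b_\sigma$ narrows the set $\{r<\sigma\}$, and the factor $1+\kappa$ returns the lost length nearby.

Let $E$ stand for $D$ or $\sigma\partial_\sigma$, and $E^j$ for any product of $j$ such operators. Under the integrals, $D$ moves $q$ and $q'$ together, so the indicator is constant. For $j=1,2$,
$$|E^jp|\le Cp,\qquad|E^jb_\sigma|\le Cb_\sigma\mathbf 1_{r<\sigma},\qquad|E^j\omega|\le C|\omega|.$$
The second bound uses $|D^jr|\le Cr$ and $|u^jb^{(j)}(u)|\le Cb(u)$. The third follows by integrating the first two. These bounds justify differentiation under the integrals.

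Both integrands vanish unless $r(q')<\sigma$ and $|\omega|\le L$. By (7), that set has $d\theta$-measure at most $C\sigma$. With (8), this gives
$$|E^jF|\le C_\eta\sigma,\quad|E^j\kappa|\le C_\eta\quad(0\le j\le2),\qquad F=\kappa=0\ \text{ where }r>C_\eta\sigma.\tag{10}$$
On the same set, (6) and (8) give
$$\Sigma'(\omega)+|\omega\Sigma''(\omega)|\le\frac{\eta}{1+|\omega|}\le\frac{C\eta\,\sigma}{\sigma+r(q)}.$$
Therefore
$$|E\kappa|\le\frac{C\eta\,\sigma}{\sigma+r},\qquad\text{with $C$ independent of }\eta.\tag{11}$$

Take $\sigma_0<1$. Choose a smooth nondecreasing function $Z$ on $[0,2]$ that equals the identity on $[0,\sigma_0/2]$, is constant on $[\sigma_0,2]$, and satisfies $Z(\zeta)\le\min\{\zeta,\sigma_0\}$. Define
$$\Theta(q,\zeta)=\begin{cases}\theta(q)+F(q,Z(\zeta)),&\zeta>0,\\ \theta(q)+\iota\,Z(-\zeta)^2\chi(q)\,(a-\theta_0)(q),&\zeta\le0.\end{cases}$$
Here $a-\theta_0$ is the bounded real function given by the formula for $\theta_0$. For $\zeta\le0$,
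$$d\Theta=(1+\iota Z^2b_*)\,d\theta+\iota Z^2\,da,\qquad b_*=\partial_\xi\big(\chi(a-\theta_0)\big)/p_0.\tag{12}$$
The function $b_*$ is smooth on $\mathbf G$ and equals $-1$ outside a compact set.

Decrease $\sigma_0$ so that $Z^2|b_*|\le1/2$. By (9) and (12), $\Theta$ is an increasing homeomorphism on each circle, and item 4 holds. By (10), a further decrease gives item 2.

At $\zeta=2$, the density of $d\Theta$ is $p\,b(Z(2)/r)(1+\kappa)\asymp r^3$. The derivative bounds above give the other requirements of Definition 5.1. This proves item 3.

**Third part.** In this part, constants may depend on $\eta$ and $\sigma_0$. In particular, $Z(|\zeta|)\asymp|\zeta|$. The derivative $\partial_\zeta$ is taken at fixed $q$.

The derivative of $rP(\zeta/r)$ with respect to $r$ is bounded, and it vanishes for $|\zeta|\ge13r$. Hence $Dv$ and $\partial_\zeta v$ are bounded. Also, $v-|\zeta|$ vanishes on $\Lambda$ and tends to zero at the ends of each hole. Thus
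$$|dv|\le C\,\mathbf 1_{|\zeta|<13r}\,d\theta\le C\,d\Theta.\tag{13}$$
The last step uses (12) for $\zeta\le0$. For $\zeta>0$, it uses (9) and the bound $b_{Z(\zeta)}\ge b(13)$ on the indicated set.

For $\zeta\ne0$, one also has
$$|D\Theta|+|D^2\Theta|+|\partial_\zeta\Theta|+|D\partial_\zeta\Theta|+v|\partial_\zeta^2\Theta|\le C,\tag{14}$$
$$|D(d\Theta)|+v\,|\partial_\zeta(d\Theta)|\le C\,d\Theta.\tag{15}$$
For $\zeta>0$, these follow from (9) and (10), because $v\le CZ(\zeta)$ wherever a $\zeta$-derivative is nonzero. For $\zeta<0$, they follow from the definition of $\Theta$ and from (12). On $\Lambda$, one uses $v=|\zeta|$, which gives $v|\partial_\zeta Z^2|\le CZ^2$.

As $\zeta\to0$ at fixed $q$,
$$\Theta\to\theta,\qquad D\Theta\to D\theta,\qquad v\,\partial_\zeta\Theta\to0.$$
The first two limits follow from (10). The third holds on $\Lambda$ because $v\to0$. It holds on $\mathbf G$ because $F(q,\sigma)=0$ for small $\sigma$, while $\partial_\zeta\Theta=O(|\zeta|)$ for $\zeta<0$. Set $v\,\partial_\zeta\Theta=0$ at $\zeta=0$.

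In the new coordinates, (5) reads
$$\dot\tau=\varepsilon\beta,\qquad\dot\Theta=\varepsilon\beta\,D\Theta+v\,\partial_\zeta\Theta,\qquad\dot\zeta=v.\tag{16}$$
By (13)–(15) and the product rule, the functions $v$, $D\Theta$ and $v\,\partial_\zeta\Theta$ satisfy the hypotheses of Claim 5.2. So does $\beta$, since $\chi$ varies only on a compact subset of $\mathbf G$. Hence (16) is a Lipschitz field $X$.

Along a solution of (5), $\zeta$ either vanishes identically or vanishes at most once. The chain rule shows that this solution solves (16). By uniqueness, all solutions of (16) arise in this way.

**Fourth part.** Near $\Lambda\times\{0\}$, one has $\beta=1$ and $Z(|\zeta|)=|\zeta|$. At almost every point, the $\zeta$-derivative of $v$ at fixed $\Theta$ equals $\partial_\zeta v-\partial_\zeta\Theta\cdot dv/d\Theta$. The last term cancels one term of the $\Theta$-derivative of $\dot\Theta$. Therefore
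$$\operatorname{div}X=\partial_\zeta v+v\,\frac{\partial_\zeta(d\Theta)}{d\Theta}+\varepsilon\,\frac{D(d\Theta)}{d\Theta}\quad\text{a.e.}$$
By (15), the last term is $O(\varepsilon)$ once $\eta$ and $\sigma_0$ are fixed.

*Case 1: $\zeta>0$.* Here $\Lambda$ is null. With $u=\zeta/r$, relations (4), (9) and (11) give
$$\operatorname{div}X=P'(u)+\frac{P(u)b'(u)}{b(u)}+\frac{v\,\partial_\zeta\kappa}{1+\kappa}+O(\varepsilon)\le-\frac12+C\eta+O(\varepsilon).$$
The constant $C$ is independent of $\eta$ and $\sigma_0$, because $v\le C(\zeta+r)$ with an absolute constant.

*Case 2: $\zeta<0$ and $q\in\mathbf G$.* By (12),
$$\operatorname{div}X=P'(\zeta/r)+O(|\zeta|)+O(\varepsilon)\le-\tfrac12+O(|\zeta|)+O(\varepsilon).$$

*Case 3: $\zeta<0$ and $q\in\Lambda$.* This set is null unless $\iota=1$. In that case $v=-\zeta$ and $d\Theta=\zeta^2da$, so $\operatorname{div}X=-3$.

Choose $\eta$ with $C\eta\le1/8$, then $\sigma_0$ as above, and finally $|\varepsilon|$ small. This gives item 1. ∎

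The next claim measures the drift accumulated during a crossing. Put $\ell=-\log\varphi$, so that $|\partial_s\ell|\le1$.

**Claim 5.4.** *Let $k|\varepsilon|\le1/2$. Every solution of (5) with $q\in\mathbf G$ runs from $\zeta=-2$ to $\zeta=2$ in finite time. If it crosses $\zeta=0$ at $(s_*,\xi)$, then $s$ changes by $k\varepsilon\,\ell(s_*,\xi)+O(\varepsilon)$ on each side of that crossing. The error is uniform over all such solutions.*

*Proof.* Since $|Dr|\le kr$, the variable $u=\zeta/r$ satisfies
$$\dot u=P(u)-\varepsilon\beta\,u\,Dr/r\ge P(u)/2\ge2.$$
The time spent in $\{|u|\le13\}$ is therefore bounded, and $r\asymp r_*:=r(s_*,\xi)$ during that time. At all other times, $\dot\zeta=|\zeta|$.

Each of the two passages thus takes time $-\log r_*+O(1)=k\ell(s_*,\xi)+O(1)$. This remains true if a passage lies entirely in $\{|u|\le13\}$, since then $r_*\asymp1$.

Finally, $v$ is bounded below where $\beta\ne1$, so the time spent there is bounded. Integrating $\dot s=\varepsilon\beta$ gives the result. ∎

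### 5.4 Proof of Theorem 3.5

The first part joins two halves. The second shows that their drifts almost cancel, and the third places the result in $\mathbb R^3$.

**First part.** Fix $\nu>0$. Apply Proposition 5.3 to $\theta_0$, with $k=1$, $\iota=1$ and drift $\varepsilon$. Apply it again to the resulting exit coordinate, with $k=3$, $\iota=0$ and drift $-\varepsilon/3$. The coordinates do not depend on the drift, so $\varepsilon>0$ can be chosen after both applications.

Fix a closed round disc in $\mathbf U$, in the coordinates $(\tau,\theta_0)$ and independently of $\nu$. Both fields equal $v\,\partial_\zeta$, with $v>0$, near $\zeta=\pm2$ and over $\mathbf U$. Multiply them by positive Lipschitz functions, equal to $1$ near $\Lambda\times\{0\}$, so that they equal $\partial_\zeta$ near $\zeta=\pm2$ and over a neighborhood of the disc.

Place the second half above the first, and remove the interior of the disc. The result is a Lipschitz field on $\mathbf S\times[-2,6]$, where $\mathbf S$ is a punctured torus. It equals $\partial_\zeta$ near the boundary. The entry coordinate of the second half is the exit coordinate of the first, so the label $q\in\mathbf T$ is unchanged at the junction.

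Let $\mathbf K$ be the union of the two copies of $\Lambda\times\{0\}$. The flow on $\mathbf K$ has no equilibrium and no closed orbit, and $\dot\zeta>0$ off $\mathbf K$. By (5) and Claim 5.4, every forward solution either exits at the top or converges to $\mathbf K$. The set $\Lambda\times[-2,0)$ of the first half has positive volume and converges to $\mathbf K$.

**Second part.** A solution that crosses both halves has $q\in\mathbf G$ and constant $\xi$. Let $s_{\rm in}$, $s_{\rm mid}$ and $s_{\rm out}$ be the values of $s$ at the entry, the junction and the exit. Let $s_*$ and $s^*$ be its values at the middle levels of the first and second halves. Omitting $\xi$, Claim 5.4 gives
$$s_{\rm in}=s_*-\varepsilon\ell(s_*)+O(\varepsilon),\qquad s_{\rm out}=s^*-\varepsilon\ell(s^*)+O(\varepsilon),$$
$$s_{\rm mid}=s_*+\varepsilon\ell(s_*)+O(\varepsilon)=s^*+\varepsilon\ell(s^*)+O(\varepsilon).$$
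Since $|\partial_s\ell|\le1$, the last line gives $s_*-s^*=O(\varepsilon)$. Hence $s_{\rm out}-s_{\rm in}=O(\varepsilon)$.

The function $D\theta_0$ is bounded. The entry and exit coordinates differ from $\theta_0$ by at most $\nu$ and $2\nu$, respectively. The distance in the torus between the entry and exit points is therefore at most
$$3\nu+O(\varepsilon),\tag{17}$$
however long the crossing takes.

**Third part.** As in [12] (see also [8, Section 2]), there are a smooth immersion $j:\mathbf S\to\mathbb R^2$ and a smooth function $H$ such that $(j,H)$ is an embedding. Indeed, $\mathbf S$ consists of two annuli joined along a square. Draw them in the plane with one additional crossing, and lift one above the other there.

For small $\lambda>0$, the map
$$(q,\zeta)\mapsto\big(j(q),\,H(q)+\lambda\zeta\big)$$
embeds $\mathbf S\times[-2,6]$ in $\mathbb R^3$. Fix $j,H,\lambda$ before choosing $\nu$ and $\varepsilon$. Push the field forward, divide it by $\lambda$, and extend it by $e_3$. The resulting field is Lipschitz and has no zero.

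By (17), for small $\nu$ and $\varepsilon$, every complete crossing of the embedded block raises the last coordinate by at least $4\lambda$. Outside the block, that coordinate increases at unit speed. No solution crosses the lateral boundary.

A solution bounded for $t\ge0$ therefore makes finitely many crossings and then remains in the block, where it converges to $\mathbf K$. This proves (P1). It also shows that there is no closed orbit, because $\mathbf K$ contains none. Property (P2) was established in the first part. Property (P3) follows from Proposition 5.3 after applying (3). ∎

### 5.5 Proof of Theorem 3.6

The first part inserts a plug where the gains impose no constraint. The second extends the sign of the divergence by a change of time.

**First part.** The open set
$$\mathbf O=\{(x,z):|x|<\gamma(|z|),\ |z|<\delta(|x|)\}$$
is nonempty: take $|x|=s_0$ and $|z|$ slightly below $\delta(s_0)$. It does not contain the origin.

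Use a chart for $y/|y|$ together with the coordinate $-\log|y|$. In these coordinates the field $-y$ becomes $e_d$. Fix a closed coordinate box inside $\mathbf O$.

Take the aperiodic contracting plug of Theorem 3.5 if $d=3$, and that of Section 4.1 if $d\ge4$. Let $\varsigma\in\{-1,+1\}$ be the desired sign. If $\varsigma=+1$, reverse time and reflect the last coordinate. This preserves the value $e_d$ at infinity and reverses the sign of the divergence.

Shrink the plug, insert it in the interior of the box, and apply (3). The result is a field $X$ equal to $-y$ outside the box, with $\varsigma\operatorname{div}X\ge c>0$ a.e. near the image $\mathbf K$ of the invariant set.

Every orbit not contained in the box, other than the origin, tends to the origin in forward time or to infinity in backward time. By (P1), every point that is recurrent in both time directions therefore lies in $\mathbf K\cup\{0\}$. Thus $X$ has no closed orbit and no nonzero equilibrium. By Poincaré recurrence, all its invariant probability measures are carried by $\mathbf K\cup\{0\}$.

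**Second part.** This is a standard averaging argument. Let $\mathbf Q_\varsigma=\mathbb R^d$ if $\varsigma=-1$, and $\mathbf Q_\varsigma=\mathbf Q$ if $\varsigma=+1$. Choose a smooth function $\Gamma$ such that
$$\Gamma\le\varsigma\operatorname{div}X\ \text{ a.e. on }\mathbf Q_\varsigma,\qquad\Gamma>0\ \text{ on }\mathbf K\cup\{0\},\qquad\Gamma=1\ \text{ outside }\mathbf B,$$
where $\mathbf B$ is a closed ball centered at the origin and containing the box. This is possible because $\operatorname{div}X$ is essentially bounded, has the required sign near $\mathbf K$, and equals $-d$ outside the box, while $\mathbf Q$ is compact and $0\notin\mathbf Q$.

Let $\Phi_t$ be the flow of $X$. The ball $\mathbf B$ is positively invariant. Every weak limit of time averages along longer and longer orbit segments in $\mathbf B$ is an invariant probability measure. The integral of $\Gamma$ against such a measure is at least $\min_{\mathbf K\cup\{0\}}\Gamma>0$. Hence there are $c_1\in(0,1/2)$ and $C$ such that
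$$\int_0^T\Gamma(\Phi_ty)\,dt\ge2c_1T-C\qquad(T\ge0)$$
for all $y\in\mathbf B$. The same inequality holds for all $y\in\mathbb R^d$, since $\Gamma=1$ until the solution enters $\mathbf B$.

Fix $T\ge C/c_1$, and put
$$\psi(y)=\frac1T\int_0^T(T-t)\,\Gamma(\Phi_ty)\,dt.$$
This function is Lipschitz, is smooth when $X$ is smooth, and is constant outside a large ball. Differentiation along the flow gives
$$\Gamma+X\cdot\nabla\psi=\frac1T\int_0^T\Gamma\circ\Phi_t\,dt\ge c_1\quad\text{a.e.}$$

Define $h_\varsigma=Ae^{\varsigma\psi}X$ with a large constant $A$. Then, a.e. on $\mathbf Q_\varsigma$,
$$\varsigma\operatorname{div}h_\varsigma=Ae^{\varsigma\psi}\big(\varsigma\operatorname{div}X+X\cdot\nabla\psi\big)\ge Ae^{\varsigma\psi}c_1\ge1.$$
The field $h_\varsigma$ has the stated regularity and the same oriented orbits as $X$. This gives items 2 and 3. Item 4 follows from (P2). Item 5 holds because $\mathbf K$ is nonempty, compact and invariant, and does not contain the origin.

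It remains to check (2). In $\mathbf O$, neither premise of (2) holds. Outside $\mathbf O$, one has $h_\varsigma=-\lambda(y)y$ with $\lambda\ge\lambda_0>0$, so
$$D^+|x|\le-\lambda_0|x|,\qquad D^+|z|\le-\lambda_0|z|.$$
This proves item 1. ∎

## 6 Conclusion

In the locally Lipschitz class, the region-dependent Bendixson criterion of [14] is valid exactly in the plane. In higher dimensions it cannot be recovered by excluding closed orbits, or by making the overshoot of the composed gain small and localized. With negative divergence, even almost global stability can fail.

In dimension at least four, the same failure occurs for smooth systems. In dimension three, the smooth examples have one closed orbit. The aperiodic ones are only Lipschitz, since $\dot\zeta=|\zeta|$ over the Denjoy set. Whether a $\mathcal C^1$ aperiodic contracting plug exists in dimension three is not settled here.

## References

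[1] D. Angeli. An almost global notion of input-to-state stability. *IEEE Trans. Automat. Control* 49 (2004), 866–874.

[2] M. Anikushin. On the Bendixson criterion for attractors of dynamical systems in metric spaces. arXiv:2611.10918, 2026.

[3] A. Denjoy. Sur les courbes définies par les équations différentielles à la surface du tore. *J. Math. Pures Appl.* 11 (1932).

[4] P. Feketa, H. Stein Shiromoto and S. Dashkovskiy. Almost ISS property for feedback connected systems. arXiv:1610.02323, 2016.

[5] J. Harrison. $C^2$ counterexamples to the Seifert conjecture. *Topology* 27 (1988).

[6] Z.-P. Jiang, I. Mareels and Y. Wang. A Lyapunov formulation of the nonlinear small-gain theorem for interconnected ISS systems. *Automatica* 32 (1996).

[7] Z.-P. Jiang, A. Teel and L. Praly. Small-gain theorem for ISS systems and applications. *Math. Control Signals Systems* 7 (1994).

[8] G. Kuperberg. A volume-preserving counterexample to the Seifert conjecture. *Comment. Math. Helv.* 71 (1996). arXiv:math/9504230.

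[9] K. Kuperberg. A smooth counterexample to the Seifert conjecture. *Ann. of Math.* 140 (1994).

[10] M. Y. Li and J. S. Muldowney. On R. A. Smith's autonomous convergence theorem. *Rocky Mountain J. Math.* 25 (1995).

[11] A. Rantzer. A dual to Lyapunov's stability theorem. *Systems Control Lett.* 42 (2001).

[12] P. A. Schweitzer. Counterexamples to the Seifert conjecture and opening closed leaves of foliations. *Ann. of Math.* 100 (1974).

[13] R. A. Smith. Some applications of Hausdorff dimension inequalities for ordinary differential equations. *Proc. Roy. Soc. Edinburgh Sect. A* 104 (1986).

[14] H. Stein Shiromoto, V. Andrieu and C. Prieur. A region-dependent gain condition for asymptotic stability. *Automatica* 52 (2015), 309–316. arXiv:1502.02851.

[15] F. W. Wilson. On the minimal sets of non-singular vector fields. *Ann. of Math.* 84 (1966).

[16] *A smooth counterexample to the Hamiltonian Seifert conjecture in dimension four.* arXiv:2612.39742, 2026.
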